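# A short proof of asymptotic normality for the online updating kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Guo stated a central limit theorem for the online updating (ONLINE) kernel density estimator in dimension $p$, with bandwidths $cj^{-1/(p+4)}$. We prove it by writing the exponent of the characteristic function as one double integral, whose limit gives the bias, the variance and the normality together. The kernel is symmetric and square integrable with finite second moments. The density is bounded, and is positive and twice differentiable at the point of estimation. For unbounded densities and nonnegative kernels, the same proof gives a necessary and sufficient condition, and an example shows that the condition can fail. The argument also applies to ONLINE local constant regression, under boundedness and uniform integrability conditions.

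**Keywords:** asymptotic normality; characteristic function; kernel estimator; online updating approach

**2020 Mathematics Subject Classification:** 62G20

## 1 Introduction

When data arrive in a stream, an estimator should absorb each new observation without returning to the earlier ones. Kernel smoothing achieves this if each observation keeps the bandwidth it received on arrival. The resulting density estimator goes back to Wolverton and Wagner [1] and Yamato [2]. Kong and Xia [3] studied its efficiency under the name ONLINE, and Chen and Guo [4, Theorem 2.1] based their inference for it on a central limit theorem with explicit bias and variance.

Limit theorems for such estimators have a long history [5–7]. The closest earlier result is Theorem 1 of Mokkadem, Pelletier and Slaoui [7]. It contains the same limit for bounded continuous kernels and bounded densities with bounded second derivatives. Recursive regression estimators are treated in [8, 9], and conditional distributions in the recent paper [10].

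The proofs we know divide the work in the same way. They expand the bias, expand the variance, and sum each expansion over the bandwidths, often through a Toeplitz-type lemma. They then verify the hypothesis of a central limit theorem for triangular arrays. For instance, [4] checks Lyapunov's condition using a $(2+\delta)$th moment, and [10] checks Lindeberg's.

In this paper, one passage to the limit replaces all of these steps. After rescaling, the exponent of the characteristic function is an integral over the arrival time and the kernel variable, and dominated convergence evaluates its limit. We use no separate bias or variance expansion, no summation lemma and no central limit theorem. Besides Taylor's formula and dominated convergence, the proof needs only Lévy's continuity theorem: pointwise convergence of characteristic functions to that of a probability law implies convergence in distribution [11].

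The ingredients are classical. Replacing a product of characteristic functions by an exponential is a standard step in proofs of the central limit theorem [11]. Rescaling by the bandwidth under the integral is the idea of Bochner's lemma, as used by Parzen [12]. Our contribution is to combine them so that the intermediate results are not needed. The assumption $\int|K|^{2+\delta}<\infty$ of [4] also disappears, although Lindeberg's theorem could remove it as well.

One point in the statement of [4] needs care. Its smoothness assumption is local, but its proof integrates a Taylor expansion over the whole support of the kernel. This requires some control of distant observations, such as boundedness of the density. We show that the statement is false without such control. For nonnegative kernels, which are the kernels of [4], we identify the exact condition. Our proof therefore covers every case in which that statement is true.

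Section 2 gives the density model and the results for it. Section 3 treats local constant regression, and Section 4 concludes. The proofs are in the Appendix.

## 2 Density estimation

### 2.1 The ONLINE nonparametric density model

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^p$ with density $f$, and write $K_h(u)=h^{-p}K(u/h)$. The ONLINE estimator at a fixed point $x$ is

$$
\tilde f_n(x)=\frac1n\sum_{j=1}^nK_{h_j}(X_j-x),\qquad h_j=cj^{-\alpha},\qquad \alpha=\frac1{p+4}. \tag{1}
$$

Let $\mathscr H_f$ denote the Hessian of $f$, and let $R_2(K)=\int K^2(u)\,du$. The constant $c>0$ is arbitrary. In particular, it may be the value used in [4],

$$
c=\left(\frac{p(p+2)}{2(p+4)}\cdot\frac{R_2(K)f(x)}{[\operatorname{tr}\mathscr H_f(x)]^2}\right)^{1/(p+4)}. \tag{2}
$$

### 2.2 Asymptotic properties of the ONLINE density estimator

We use two assumptions.

**A1** The kernel is a real Borel function with $K(-u)=K(u)$ and $\int(1+|u|^2)|K(u)|\,du<\infty$. It satisfies $\int K(u)\,du=1$, $\int uu^{\mathrm T}K(u)\,du=I_p$ and $R_2(K)<\infty$.

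**A2** The density $f$ is twice differentiable at $x$, and $f(x)>0$.

Both follow from the hypotheses of [4], where $f(x)>0$ is implicit in the normalization. Put

$$
b=\frac{c^2\operatorname{tr}\mathscr H_f(x)}{2(1-2\alpha)},\qquad
v=\frac{f(x)R_2(K)}{(1+p\alpha)c^p},\qquad
Z_n=\frac{n^{2\alpha}\{\tilde f_n(x)-f(x)\}-b}{\sqrt v}.
$$

Since $1-p\alpha=4\alpha$, the variable $Z_n$ is exactly the statistic in [4, Theorem 2.1].

Fix a Borel neighbourhood $B$ of $x$ on which $f$ is bounded; one exists by A2. The observations outside $B$ contribute

$$
T_n=\frac1n\sum_{j=1}^nK_{h_j}(X_j-x)\,\mathbf 1\{X_j\notin B\}
$$

to the estimator. When $f$ is bounded we take $B=\mathbb R^p$, so that $T_n=0$.

**Theorem 2.1** Under A1–A2,

$$
Z_n-\frac{n^{2\alpha}T_n}{\sqrt v}\xrightarrow{\ d\ }N(0,1).
$$

In particular, if $f$ is bounded, then $Z_n\xrightarrow{d}N(0,1)$.

### 2.3 Unbounded densities

Theorem 2.1 also settles the case of an unbounded density.

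**Corollary 2.1** Assume A1–A2.

(i) If $n^{2\alpha}T_n\to0$ in probability, then $Z_n\xrightarrow{d}N(0,1)$. The condition holds for every $f$ if $|u|^{p+2}K(u)\to0$ as $|u|\to\infty$, as it does for Gaussian and compactly supported kernels.

(ii) Conversely, if $K\ge0$ and $Z_n\xrightarrow{d}N(0,1)$, then $n^{2\alpha}T_n\to0$ in probability.

The hypotheses written in [4] do not imply this condition. They do not even imply consistency.

**Proposition 2.1** Let $p=1$ and $x=0$. There are a bounded kernel $K\ge0$ satisfying A1 and a positive $C^\infty$ density $f$ such that, with $c$ given by (2), $\tilde f_n(0)\to\infty$ in probability along a subsequence.

A bounded integrable kernel satisfies $\int|K|^{2+\delta}<\infty$, so this example meets all the hypotheses of [4, Theorem 2.1].

## 3 Nonparametric regression

Let $(X_j,Y_j)$ be independent copies of $(X,Y)$, where $X$ has density $f$ and

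$$
Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma_\varepsilon^2\in(0,\infty).
$$

With the bandwidths in (1), the ONLINE local constant estimator is

$$
\tilde m_n(x)=\frac{\sum_{j=1}^nK_{h_j}(X_j-x)Y_j}{\sum_{j=1}^nK_{h_j}(X_j-x)},
$$

defined as zero if the denominator vanishes. We add one assumption.

**A3** The functions $f$ and $m^2f$ are bounded, $m$ is twice differentiable at $x$, and $\sup_yE(\varepsilon^2\mathbf 1\{|\varepsilon|>L\}\mid X=y)\to0$ as $L\to\infty$.

The last requirement holds if $\varepsilon$ is independent of $X$, or if it has a bounded conditional moment of order $2+\delta$.

**Theorem 3.1** Under A1–A3,

$$
n^{2\alpha}\{\tilde m_n(x)-m(x)\}\xrightarrow{\ d\ }
N\!\left(\frac{c^2\{\operatorname{tr}\mathscr H_m(x)+2\nabla^{\mathrm T}m(x)\nabla f(x)/f(x)\}}{2(1-2\alpha)},\ \frac{\sigma_\varepsilon^2R_2(K)}{(1+p\alpha)c^pf(x)}\right).
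$$

This is the conclusion of [4, Theorem 3.1]. The boundedness and uniform integrability conditions in A3 are not listed there, although the proof there uses a $(2+\delta)$th moment of the error.

## 4 Conclusions

For a bounded density and under A1–A2, the central limit theorem for the ONLINE density estimator follows from one application of dominated convergence. The bias and the variance are the two terms of the limiting integrand. For an unbounded density and a nonnegative kernel, the theorem holds exactly when the distant observations contribute $o_P(n^{-2\alpha})$. We have not considered local linear estimators or data-driven choices of $c$.

## Appendix

Throughout, we translate so that $x=0$. We use Taylor's formula in the form

$$
e^{\mathrm i\theta}-1=\mathrm i\theta-\tfrac12\theta^2\rho(\theta),\qquad \theta\in\mathbb R,
$$

where $\rho(\theta)=2\int_0^1(1-r)e^{\mathrm ir\theta}dr$ is continuous, $|\rho|\le1$ and $\rho(0)=1$.

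**Proof of Theorem 2.1** Let $g$ be the even part of $f\mathbf 1_B$. It is bounded, and $g(y)=f(0)+\frac12y^{\mathrm T}\mathscr H_f(0)y+o(|y|^2)$ as $y\to0$. Hence $|g(y)-f(0)|\le C|y|^2$ for all $y$.

Put $a=n^{-\alpha}$, so that $n=a^{-p-4}$, and put $\xi_j=K_{h_j}(X_j)\mathbf 1_B(X_j)$. We must show that

$$
S_n:=a^{p+2}\sum_{j=1}^n\xi_j-a^{-2}f(0)\xrightarrow{\ d\ }N(b,v).
$$

Fix $t\in\mathbb R$ and let $z_j=E\exp(\mathrm ita^{p+2}\xi_j)-1$. Then $|z_j|\le|t|a^{p+2}\|f\mathbf 1_B\|_\infty\|K\|_1$, so $\sum_j|z_j|^2=O(a^p)\to0$. By independence and $\log(1+z)=z+O(|z|^2)$,

$$
Ee^{\mathrm itS_n}=\exp\Big\{\sum_{j=1}^nz_j-\mathrm ita^{-2}f(0)+o(1)\Big\}. \tag{A.1}
$$

Write $h_j=aw$, where $w=c(j/n)^{-\alpha}$, and set $\theta=ta^2w^{-p}K(u)$. Since $K$ is even, we may compute $z_j$ with $g$ in place of $f\mathbf 1_B$. The substitution $y=awu$ gives

$$
nz_j=a^{-4}w^p\int(e^{\mathrm i\theta}-1)\,g(awu)\,du .
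$$

Expand $e^{\mathrm i\theta}-1$, use $\int K=1$, and write the average over $j$ as an integral over $s\in(0,1]$ with $j=\lceil ns\rceil$. The exponent in (A.1), apart from the $o(1)$, is exactly

$$
\int_0^1\!\!\int\left[\mathrm itK(u)\,\frac{g(awu)-f(0)}{a^2}-\frac{t^2}{2}\,w^{-p}K^2(u)\,\rho(\theta)\,g(awu)\right]du\,ds. \tag{A.2}
$$

Here $c\le w\le cs^{-\alpha}$. The integrand is therefore bounded by a constant multiple of $s^{-2\alpha}|u|^2|K(u)|+K^2(u)$, which is integrable because $2\alpha<1$. For fixed $(s,u)$ we have $w\to cs^{-\alpha}$, $awu\to0$ and $\theta\to0$ as $n\to\infty$. By dominated convergence, (A.2) tends to

$$
\int_0^1\!\!\int\left[\frac{\mathrm itc^2}{2}s^{-2\alpha}K(u)\,u^{\mathrm T}\mathscr H_f(0)u-\frac{t^2}{2c^p}s^{p\alpha}K^2(u)f(0)\right]du\,ds=\mathrm itb-\frac{t^2v}{2}.
$$

Lévy's continuity theorem completes the proof. ∎

**Proof of Corollary 2.1** (i) The first assertion follows from Theorem 2.1 and Slutsky's theorem. For the second, let $B$ contain the ball of radius $r>0$ about $0$. If $X_j\notin B$, then

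$$
|K_{h_j}(X_j)|\le h_j^2\,r^{-p-2}\sup_{|u|\ge r/h_j}|u|^{p+2}|K(u)|=o(j^{-2\alpha})\quad\text{as } j\to\infty.
$$

Since $2\alpha<1$, averaging over $j$ gives $T_n=o(n^{-2\alpha})$ for every realization.

(ii) Let $Z_n'=Z_n-n^{2\alpha}T_n/\sqrt v$. Then $Z_n'\le Z_n$, and both sequences converge in distribution to $N(0,1)$. The nonnegative variable $\arctan Z_n-\arctan Z_n'$ thus has expectation tending to zero, so it tends to zero in probability. Both sequences are tight, and the derivative of $\arctan$ is bounded away from zero on bounded intervals. Hence $Z_n-Z_n'\to0$ in probability. ∎

**Proof of Proposition 2.1** Let $\varphi_\lambda$ be the $N(0,\lambda^2)$ density. For $k\ge1$, put $n_k=4^{5k}$ and $J_k=[k,k+\epsilon_k]$. Choose the numbers $\epsilon_k\in(0,1)$ so small that the symmetric set

$$
D=\bigcup_{k\ge1}\ \bigcup_{j\le n_k}\big(j^{1/5}J_k\cup(-j^{1/5}J_k)\big)
$$

satisfies $\int_D(1+u^2)\,du<1$. Writing $|D|$ for its Lebesgue measure, define

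$$
K=\mathbf 1_D+(1-|D|)\varphi_\eta,\qquad \eta^2=\frac{1-\int_Du^2\,du}{1-|D|}.
$$

This kernel is bounded and nonnegative, and it satisfies A1.

Let $\psi_k$ be a $C^\infty$ density supported in $J_k$, and set

$$
f=\tfrac12\varphi_\lambda+\sum_{k\ge1}2^{-k-1}\psi_k .
$$

The sum is locally finite, so $f$ is a positive $C^\infty$ density. Since $f(0)/f''(0)^2=2\sqrt{2\pi}\,\lambda^5$, we can choose $\lambda$ so that (2) gives $c=1$. Then $h_j=j^{-1/5}$.

Let $N_k$ count the indices $j\in(n_k/2,n_k]$ with $X_j\in J_k$. Each such index has

$$
K_{h_j}(X_j)=j^{1/5}K(j^{1/5}X_j)\ge4^k/2 .
$$

The variable $N_k$ is binomial with mean at least $n_k2^{-k-2}$, which tends to infinity. By Chebyshev's inequality, $N_k\ge n_k2^{-k-3}$ with probability tending to one. On that event, $\tilde f_{n_k}(0)\ge2^{k-4}$. ∎

**Proof of Theorem 3.1** Keep $a$, $w$ and $\theta$ as in the proof of Theorem 2.1. Let $W=Y-m(0)$ and $W_j=Y_j-m(0)$, and put

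$$
U_n=a^{p+2}\sum_{j=1}^nK_{h_j}(X_j)W_j,\qquad z_j=E\exp\{\mathrm ita^{p+2}K_{h_j}(X_j)W_j\}-1.
$$

By A3, the functions $f(y)E(W^2\mid X=y)$ and $f(y)E(|W|\mid X=y)$ are bounded. Thus $|z_j|=O(a^{p+2})$ uniformly in $j$, and $Ee^{\mathrm itU_n}=\exp\{\sum_jz_j+o(1)\}$ as before.

Let $\mu$ be the even part of $(m-m(0))f$, and let $q(\theta,y)=f(y)E\{W^2\rho(\theta W)\mid X=y\}$. Conditioning on $X_j$ and making the same substitution gives

$$
\sum_{j=1}^nz_j=\int_0^1\!\!\int\left[\mathrm itK(u)\frac{\mu(awu)}{a^2}-\frac{t^2}{2}w^{-p}K^2(u)\,q(\theta,awu)\right]du\,ds. \tag{A.3}
$$

The function $\mu$ is bounded, and $\mu(y)=\frac12y^{\mathrm T}Gy+o(|y|^2)$, where $G$ is the Hessian of $(m-m(0))f$ at $0$. Its trace is

$$
\operatorname{tr}G=f(0)\operatorname{tr}\mathscr H_m(0)+2\nabla^{\mathrm T}m(0)\nabla f(0).
$$

The function $q$ is bounded, and $q(\theta,y)\to f(0)\sigma_\varepsilon^2$ as $(\theta,y)\to(0,0)$. Indeed, $E(W^2\mid X=y)\to\sigma_\varepsilon^2$, and for every $L>0$,

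$$
\big|E\{W^2(\rho(\theta W)-1)\mid X=y\}\big|\le E(W^2\mid X=y)\sup_{|r|\le L|\theta|}|\rho(r)-1|+2E(W^2\mathbf 1\{|W|>L\}\mid X=y).
$$

The first term tends to zero for fixed $L$. By A3, the second is small for large $L$, uniformly for $y$ near $0$.

Dominated convergence now applies to (A.3) with the same majorant as for (A.2). It yields

$$
U_n\xrightarrow{\ d\ }N\!\left(\frac{c^2\operatorname{tr}G}{2(1-2\alpha)},\ \sigma_\varepsilon^2v\right).
$$

By Theorem 2.1, $\tilde f_n(0)\to f(0)>0$ in probability. Whenever $\tilde f_n(0)\ne0$, we have $n^{2\alpha}\{\tilde m_n(0)-m(0)\}=U_n/\tilde f_n(0)$. Slutsky's theorem gives the result. ∎
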